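\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\begin{document}

\title{Universal Collective Motion in Nearly Isotropic Balanced Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: This paper studies how a cohesive nonreciprocal swarm can move. We fix the Gazi--Passino attraction/repulsion function and the dimension of space. We then prescribe a smooth flow on a closed manifold for the shape of the swarm, together with shape-dependent velocities of translation and rotation. It is shown that every sufficiently large swarm reproduces these data to any given accuracy, on a slow time scale and on a locally attracting manifold free of collisions, for some balanced coupling matrix whose weights are all as close to $1$ as we please. As a consequence, one such swarm can follow every continuous curve for all time, within a given tolerance and up to a change of speed, by the choice of its initial state alone. In the plane, suitably tuned weights send the center along an expanding logarithmic spiral from an open set of initial states. In dimension at least two, the realization theorem extends, with nearly reciprocal weights, to every smooth radial law that repels at the origin and has a nondegenerate rest distance.

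\section{Introduction}

Members of a flock, a school or a robot team seldom respond to each other with equal strength. Such nonreciprocity allows a group to propel itself and to oscillate, and it is now studied in physics as well as in control \cite{FV}. A basic problem is to decide which collective motions can be caused by the interaction pattern alone, when all agents obey one fixed law of attraction and repulsion.

In the isotropic model of Gazi and Passino \cite{GP}, the center stays fixed and the swarm approaches the set of equilibria. Chu, Wang and Chen extended this convergence to symmetric coupling \cite{CWC} and to coupling in detailed balance \cite{CWC2}, and found oscillations numerically for other matrices. The paper \cite{PKU} proved cohesion when each row sum of the coupling matrix equals the corresponding column sum; see \cite{PKU2} for foraging swarms and \cite{Li} for general directed graphs. It also asked about which point such a swarm moves, and its simulations showed an expanding spiral. Rotating formations have since been obtained by adding coordinate-coupling matrices to the model \cite{FDG}. In formation control, mismatched target distances are known to cause steady rigid motion \cite{Mou}, and this motion can be designed \cite{GJC}.

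Here we show that, up to approximation and a change of time scale, large balanced swarms can perform every smooth motion compatible with Euclidean symmetry. This already happens arbitrarily near the isotropic model.

The proof belongs to the method of realization of vector fields, due to Pol\'a\v{c}ik (see \cite{DP}) and developed for networks by Vakulenko \cite{Va}. Center manifolds and the passage through quadratic systems are familiar tools of that method. The closest network result known to us is that of Nijholt, Pereira, Queiroz and Turaev \cite{NPQT}, who obtain arbitrary Taylor coefficients on center manifolds of diffusively coupled systems, with the node dynamics and the coupling between coordinates at their disposal. Chaos under weak nonreciprocity has also been found in random high-dimensional models by dynamical mean-field theory \cite{FU}. In our problem the agents have no internal dynamics, the nonlinearity is given, and the only parameters are balanced scalar weights near $1$. Moreover, the motion through space has to be prescribed along with the shape dynamics, and at its true length scale.

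Section 2 describes the model and defines realization. Section 3 proves the main theorem, and Section 4 treats other attraction/repulsion functions. Section 5 applies the results to the path of the center. Section 6 concludes.

\section{Anisotropic Swarms}

The positions $x^1,\dots,x^N\in\R^n$ of the agents obey
\begin{equation}\label{model}
\dot x^i=\sum_{j=1}^N w_{ij}f(x^i-x^j),
\end{equation}
where $w_{ij}\ge0$ and, except in Section 4,
\begin{equation}\label{f}
f(y)=-y\big(a-b\exp(-\|y\|^2/c)\big),\qquad b>a>0,\quad c>0 .
\end{equation}
The force vanishes at the distance $\delta=\sqrt{c\ln(b/a)}$. We call $W=[w_{ij}]$ \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$, and \emph{$\eps$-isotropic} if $|w_{ij}-1|<\eps$ for all $i\ne j$. The diagonal of $W$ affects neither (\ref{model}) nor the balance. We use diagonal entries when convenient; they may be set to zero afterwards.

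The system commutes with the group $SE(n)$ of rigid motions. Its Lie algebra $\se(n)$ consists of the maps $\zeta(y)=\Omega y+v$ with $\Omega^T=-\Omega$. Both act on configurations agent by agent. Let $\bp\in\R^{nN}$ be a configuration with center $0$ that spans $\R^n$, and let $\mathcal S$ be the orthogonal complement of $\{\zeta\bp:\zeta\in\se(n)\}$. Each configuration near the orbit of $\bp$ is uniquely of the form
\[
x^i=\overline x+R(\bp^i+u^i),\qquad R\in SO(n),\quad u\in\mathcal S\ \text{small},
\]
where $\overline x$ is the swarm center. We call $u$ the \emph{shape}, $g=(R,\overline x)$ the \emph{frame}, and this neighborhood of $0$ in $\mathcal S$ a \emph{slice}. Split the right side $X$ of (\ref{model}) as
\begin{equation}\label{split}
X(\bp+u)=Y(u)+\eta(u)(\bp+u),\qquad Y(u)\in\mathcal S,\quad \eta(u)=(\Omega(u),v(u))\in\se(n).
\end{equation}
Then (\ref{model}) takes the standard skew product form \cite{FSSW}
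\begin{equation}\label{skew}
\dot u=Y(u),\qquad \dot g=g\,\eta(u).
\end{equation}
The second equation means $\dot R=R\,\Omega(u)$ and $\dot{\overline x}=R\,v(u)$.

\head{Definition 1} A \emph{motion law} $(Z,F,\xi)$ consists of a compact smooth manifold $Z$ without boundary, a smooth vector field $F$ on $Z$ and a smooth map $\xi:Z\to\se(n)$. A swarm \emph{realizes it within $\eps$ in $C^r$} if there are a number $\nu>0$ and a $C^r$ embedding of $Z$ in a slice with the following properties.
\begin{enumerate}
\item[(a)] The image is invariant, and on it (\ref{skew}) reads $\dot z=\nu\widetilde F(z)$, $\dot g=\nu g\,\widetilde\xi(z)$, where $(\widetilde F,\widetilde\xi)$ is within $\eps$ of $(F,\xi)$ in $C^r$.
\item[(b)] For each shape in the image, the $N$ agents have distinct positions.
\item[(c)] Every solution of (\ref{model}) whose initial shape is close enough to the image converges exponentially to one of the solutions in (a).
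\end{enumerate}

\head{Remark 1} The same factor $\nu$ multiplies both equations in (a). It changes the clock, but it does not shrink the path of the center.

\medskip
We use two classical results.

\emph{Center manifolds} \cite{Vdb}. Suppose that each eigenvalue at an equilibrium of a smooth vector field is zero or has negative real part. For every finite $r$ there is a locally invariant $C^r$ manifold tangent to the generalized kernel, and it contains all nearby equilibria. A solution that stays close enough to the equilibrium converges exponentially to a solution on this manifold. Parameters can be included as constant variables.

\emph{Persistence} \cite{Fe,HPS}. Call a compact invariant $C^r$ manifold without boundary \emph{$r$-attracting} if, for some $c_1>rc_2\ge0$, the linearized flow is $O(e^{-c_1t})$ on the quotient normal bundle for $t\geq0$ and $O(e^{c_2|t|})$ on the tangent bundle. Each nearby solution then converges exponentially to a solution on the manifold. Every $C^r$-close vector field has an $r$-attracting manifold that is $C^r$-close to the given one.

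\section{Main Results}

\head{Theorem 1} \emph{Consider the swarm (\ref{model}), (\ref{f}) in any dimension $n\ge1$. For every motion law, every integer $r\ge1$ and every $\eps\in(0,1)$ there is $N_0$ such that, for each $N\ge N_0$, some balanced $\eps$-isotropic matrix $W$ realizes the law within $\eps$ in $C^r$.}

\medskip
We first find a nearly isotropic equilibrium made of clusters, one of which is about to split (Lemma 1). We then run an arbitrary quadratic system inside that cluster and let it drive the frame (Lemma 2). Finally we reduce all motion laws to quadratic ones (Lemma 3).

Rescaling space and time, we take $a=c=1$ and $b>1$. With $G(y)=e^{-\|y\|^2}$ we have
\[
f=-\nabla U,\qquad U(y)=\tfrac12\|y\|^2+\tfrac b2G(y),\qquad D^2U(y)=(1-bG(y))I+2bG(y)yy^T .
\]
In particular $D^2U(0)=-\kappa I$ with $\kappa=b-1>0$, and $D^3U(0)=0$.

Let $p_1,\dots,p_K$ be distinct points, called sites, that affinely span $\R^n$. Let $k=[k_{\alpha\beta}]$ be a $K\times K$ matrix with positive entries. By the Perron--Frobenius theorem there is a unique probability vector $m$ with
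\begin{equation}\label{mass}
m_\alpha\sum_\beta k_{\alpha\beta}=\sum_\beta m_\beta k_{\beta\alpha}.
\end{equation}
It is positive and depends continuously on $k$. Put $s_{\alpha\beta}=k_{\alpha\beta}/m_\beta$. If cluster $\alpha$ contains $Nm_\alpha$ agents, then (\ref{mass}) says that the weights $s_{\alpha\beta}$ between members of clusters $\alpha$ and $\beta$ are balanced. Define
\[
T_{\alpha\beta}=D^2U(p_\alpha-p_\beta),\qquad H_\alpha=\sum_\beta k_{\alpha\beta}T_{\alpha\beta},\qquad
(\cL q)_\alpha=-\sum_\beta k_{\alpha\beta}T_{\alpha\beta}(q_\alpha-q_\beta),
\]
and $\cR=\{(\zeta(p_\alpha))_\alpha:\zeta\in\se(n)\}\subset\R^{nK}$. The operator $\cL$ governs shifts of whole clusters, and $H_\alpha$ governs the splitting of cluster $\alpha$. These two kinds of stability also appear in \cite{FR}.

\head{Definition 2} The pair $(p,k)$ is a \emph{marginal state} if the following hold.
\begin{enumerate}
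\item[(M1)] $\sum_\beta k_{\alpha\beta}\nabla U(p_\alpha-p_\beta)=0$ for all $\alpha$, so that $\cL\cR=0$; and all eigenvalues of $\cL$ on $\R^{nK}/\cR$ have negative real part.
\item[(M2)] $H_\alpha$ is positive definite for $\alpha\ge2$. The matrix $H_1$ is positive semidefinite, its kernel is spanned by a unit vector $e$, and $\gamma:=-\frac12\sum_\beta k_{1\beta}\,\partial_e^3U(p_1-p_\beta)\ne0$.
\item[(M3)] The vectors $h_1=e$ and $h_\alpha=H_\alpha^{-1}T_{\alpha1}e$, $\alpha\ge2$, are nonzero.
\item[(M4)] Every vector of $\R^{nK}$ has the form $\cL q+(\sum_\beta B_{\alpha\beta}T_{\alpha\beta}h_\beta)_\alpha$, where the real numbers $B_{\alpha\beta}$ satisfy $\sum_\alpha m_\alpha B_{\alpha\beta}=0$ for all $\beta$.
\end{enumerate}
We write (M4$^*$) for the statement that (M4) holds with every choice of nonzero vectors $h_1,\dots,h_K$. Three observations will be useful.
\begin{enumerate}
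\item[(O1)] Adding $t$ to $k_{\alpha\alpha}$ adds $-\kappa tI$ to $H_\alpha$. It does not change $m$, $\cL$, the equilibrium equations or the sum defining $\gamma$.
\item[(O2)] Among equilibria, the spectral condition in (M1) is open in $(p,k)$. Condition (M4) is the surjectivity of a linear map, so it is open in $(p,k,h)$. It depends only on the directions of the $h_\beta$. Hence (M4$^*$) is open by compactness.
\item[(O3)] If $s$ is symmetric, then $\cL$ is self-adjoint for the product $\langle q,q'\rangle_m=\sum m_\alpha q_\alpha\cdot q'_\alpha$. Under (M1) its range is $\cR^\perp$. So (M4) holds provided that $\zeta=0$ is the only element of $\se(n)$ such that
\begin{equation}\label{dual}
\text{for each }\beta,\quad \zeta(p_\alpha)\cdot T_{\alpha\beta}h_\beta\ \text{ is independent of }\alpha .
\end{equation}
\end{enumerate}

\head{Lemma 1} \emph{For every $n\ge1$ and $\eps>0$ there is a marginal state with $|s_{\alpha\beta}-1|<\eps$ for all $\alpha,\beta$.}

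\begin{proof}
\emph{Step 1: the continuum swarm.} The Fourier transform of $G$ is positive, so $|\mu|_G^2=\iint G(x-y)\,d\mu\,d\mu$ defines an inner product norm on finite signed measures. On probability measures consider
\[
J(\mu)=\int\|x\|^2d\mu+\tfrac b2|\mu|_G^2=\iint U(x-y)\,d\mu\,d\mu+\Big\|\int x\,d\mu\Big\|^2 .
\]
This functional is strictly convex and weakly lower semicontinuous, and its sublevel sets are tight. It therefore has a unique minimizer $\mu$, which is $O(n)$-invariant. With $\Phi=\frac12\|x\|^2+\frac b2G*\mu$,
\begin{equation}\label{gap}
J(\mu')-J(\mu)=2\int\Phi\,d(\mu'-\mu)+\tfrac b2|\mu'-\mu|_G^2 .
\end{equation}
Moving a small fraction of $\mu$ to an arbitrary point gives $\Phi\ge\int\Phi\,d\mu$ everywhere. Thus $\mu$ is supported where $\Phi$ is minimal. Now $\Phi(x)=\varphi(\|x\|)$, where $\varphi$ is even, real analytic and tends to infinity. So the minimum set consists of finitely many spheres about $0$ and possibly $0$ itself. If $\mu$ were concentrated at $0$, then $D^2\Phi(0)=-\kappa I$, which is impossible at a minimum. Hence $\mu$ is a finite mixture of uniform measures on these sets, and it charges a sphere $S$ of positive radius.

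In Steps 2--4 we assume $n\ge2$.

\emph{Step 2: a stable discrete equilibrium.} By Dirichlet's simultaneous approximation theorem, there are integers $M\to\infty$ such that $M$ times each mixture weight is within $o(1)$ of an integer. For large $M$ these integers sum to $M$. Place the corresponding numbers of points at the origin and on the spheres.

By \cite{BRV}, for every $M'\ge C_nt^{n-1}$ a sphere in $\R^n$ carries $M'$ points whose average integrates all polynomials of degree at most $t$ exactly. Use such points, with $t$ of order $M^{1/(n-1)}$. On a sphere of radius $\rho$ we have $G(x-y)=e^{-2\rho^2}e^{2x\cdot y}$. The squared error in $|\cdot|_G$ is therefore at most $4\sum_{j>t}(2\rho^2)^j/j!$, which decays faster than any power of $M$. The resulting empirical measure $\mu_M'$ is supported where $\Phi$ is minimal and satisfies $|\mu'_M-\mu|_G=o(1/M)$. By (\ref{gap}), $J(\mu'_M)=J(\mu)+o(M^{-2})$.

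Let $V(t)=t-M^{-3}e^{-t}$. Let $\mu_M$ minimize $\iint V(U(x-y))$ among empirical measures of $M$ points, and translate it to have mean zero. Let $p_\alpha$ be its distinct atoms and $m_\alpha\ge1/M$ their masses. Since $|V(t)-t|\le M^{-3}$ for $t\ge0$, comparison with $\mu_M'$ and (\ref{gap}) give
\begin{equation}\label{close}
\sum_\alpha m_\alpha\big(\Phi(p_\alpha)-\min\Phi\big)=o(M^{-2}),\qquad |\mu_M-\mu|_G=o(1/M).
\end{equation}
So all sites lie within $o(1)$ of the minimum set, and $\mu_M\to\mu$ weakly. Every point of $S$ is thus a limit of sites. In particular the sites affinely span $\R^n$ for large $M$.

Put $s_{\alpha\beta}=V'(U(p_\alpha-p_\beta))$, increased by $M^{-3}$ whenever $\|p_\alpha-p_\beta\|=\delta$. Put $k_{\alpha\beta}=m_\beta s_{\alpha\beta}$. Then $s$ is symmetric, $|s_{\alpha\beta}-1|\le2M^{-3}$, and (\ref{mass}) holds. Minimality gives the equilibrium equations, because pairs at distance $\delta$ exert no force. Write $p_{\alpha\beta}=p_\alpha-p_\beta$ and $q_{\alpha\beta}=q_\alpha-q_\beta$. The second-order condition for a minimum gives
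\[
-2\langle q,\cL q\rangle_m\ge\sum_{\alpha,\beta}m_\alpha m_\beta\,|V''(U(p_{\alpha\beta}))|\,\big(\nabla U(p_{\alpha\beta})\cdot q_{\alpha\beta}\big)^2+\frac2{M^{3}}\sum_{\|p_{\alpha\beta}\|=\delta}m_\alpha m_\beta\,(p_{\alpha\beta}\cdot q_{\alpha\beta})^2 .
\]
The right side vanishes only if $p_{\alpha\beta}\cdot q_{\alpha\beta}=0$ for all pairs. As the sites affinely span $\R^n$, this forces $q\in\cR$. Thus (M1) holds.

\emph{Step 3: the clusters near $S$ are almost neutral.} By the Cauchy--Schwarz inequality in Fourier variables, each derivative of $G*(\mu_M-\mu)$ is uniformly bounded by a constant times $|\mu_M-\mu|_G$. Hence (\ref{close}) and the equilibrium equations give, uniformly in $\alpha$,
\[
\nabla\Phi(p_\alpha)=o(1/M),\qquad H_\alpha=D^2\Phi(p_\alpha)+o(1/M).
\]
At radius $\rho>0$ the eigenvalues of $D^2\Phi$ are $\varphi''(\rho)$ and $\varphi'(\rho)/\rho$, and $D^2\Phi(0)=\varphi''(0)I$. By analyticity, $\varphi''\ge0$ near each minimum of $\varphi$. If $0$ is a minimum, then also $\varphi'(\rho)/\rho\ge0$ near $0$. At sites near a minimizing sphere of positive radius, $\varphi'(\rho)/\rho=o(1/M)$. Therefore $H_\alpha\ge-o(1/M)I$ for all $\alpha$. Fix $p_*\in S$ and number the sites so that $p_1\to p_*$. The least eigenvalue of $H_1$ is then $o(1/M)$.

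\emph{Step 4: nondegeneracy.} We use the following fact. If $P_1,P_2$ are polynomials and $P_1(y)+P_2(y)G(y-p_*)=0$ on $S$, then $P_1$ and $P_2$ vanish on $S$. Indeed, let $\rho$ be the radius of $S$. On a great circle through $p_*$ with angle $t$, the Gaussian equals $\exp(2\rho^2(\cos t-1))$. This grows faster than every exponential for imaginary $t$, so it is not a quotient of trigonometric polynomials. Note also that a nonzero polynomial vanishing on $S$ is a multiple of $\|y\|^2-\rho^2$. Its leading form is divisible by $\|y\|^2$, and so is not a product of real linear forms.

Let $h\ne0$ and $\zeta\in\se(n)$, and put $x=y-p_*$. Since $\zeta(y)\cdot x=\zeta(p_*)\cdot x$,
\[
\zeta(y)\cdot D^2U(x)h=\zeta(y)\cdot h+bG(x)\big[2(\zeta(p_*)\cdot x)(h\cdot x)-\zeta(y)\cdot h\big].
\]
If this is constant for $y\in S$, the fact above gives $\zeta(p_*)=0$. The same applies to every point of $S$ in place of $p_*$.

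Suppose that (M4$^*$) fails along a sequence of $M$. Then (\ref{dual}) holds with unit vectors $h_\beta$ and with unit elements $\zeta_M$, and we may assume $\zeta_M\to\zeta\neq0$. Given a point of $S$, choose sites $p_\beta$ tending to it, and pass to a subsequence on which the corresponding $h_\beta$ converge. The limit of (\ref{dual}) shows that $\zeta$ vanishes at this point. So $\zeta$ vanishes on $S$, a contradiction. Hence (M4$^*$) holds for large $M$.

Next, for any unit vector $e$, the functions
\begin{equation}\label{jets}
\partial_iU(p_*-y),\qquad \partial_i\partial_jU(p_*-y)\ \ (i\le j),\qquad \partial_e^3U(p_*-y)
\end{equation}
are linearly independent on $S$. To see this, let $v\cdot\nabla U+\operatorname{tr}(AD^2U)+t\,\partial_e^3U$ vanish at $x=p_*-y$ for all $y\in S$, with $A$ symmetric. The polynomial part is $v\cdot x+\operatorname{tr}A$, so $v=0$ and $\operatorname{tr}A=0$. The coefficient of $bG$ is then $2x^TAx+t(6e\cdot x-4(e\cdot x)^3)$. Its leading form shows first that $t=0$, and then that $A$ is scalar. Hence $A=0$. By the same limit argument, for large $M$ and all unit $e$, the functions (\ref{jets}) with $p_1$ in place of $p_*$ are linearly independent on the set of sites.

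Fix such an $M$. No $T_{\alpha1}$ is the zero matrix. So there are symmetric matrices $H'$ arbitrarily close to $H_1$ whose least eigenvalue is simple and has a unit eigenvector $e$ with $T_{\alpha1}e\ne0$ for all $\alpha$. The independence just proved is uniform in $e$ by compactness. Hence an arbitrarily small change of the first row of $k$ keeps the equilibrium equations, turns $H_1$ into such an $H'$, and makes $\gamma\ne0$. By (O2) it preserves (M1) and (M4$^*$).

By Step 3 and (O1), we now obtain (M2) by changing each $k_{\alpha\alpha}$ by $o(1/M)$, and (M3) follows. All masses are at least $1/(2M)$, so each $s_{\alpha\alpha}$ changes by $o(1)$. This proves the lemma for $n\ge2$.

\emph{Step 5: the case $n=1$.} Now $\mu$ has finitely many atoms, say $K_0$. Let $\mathcal A$ be the set of probability measures $\mu'$ with mean zero and at most $K_0$ atoms such that $(U*\mu')'=0$ and $(U*\mu')''\ge0$ at each atom. It contains $\mu$. The first condition confines the atoms to $[-b,b]$, and $\mathcal A$ is weakly compact. The largest atomic mass is upper semicontinuous, so some member of $\mathcal A$ maximizes it. Let $p_\alpha,m_\alpha$ be its atoms and masses, and put $k_{\alpha\beta}=m_\beta$. We have $K\ge2$ since $U''(0)<0$. If $\sum m_\alpha q_\alpha=0$ and $q\ne0$, then
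\[
-\langle q,\cL q\rangle_m=\sum_\alpha m_\alpha H_\alpha q_\alpha^2-\frac b2\sum_{\alpha,\beta}m_\alpha m_\beta G''(p_\alpha-p_\beta)q_\alpha q_\beta>0,
\]
because $-G''$ has positive Fourier transform away from $0$. Thus (M1) holds. If all $H_\alpha$ were positive, the implicit function theorem would let us increase the largest mass inside $\mathcal A$. So we may assume $H_1=0$. Since $U''(y)>U''(0)$ for $y\ne0$, (O3) gives (M4$^*$).

If $K=2$, the sites are at distance $\delta$ and $T_{21}=2\ln b\ne0$. Also $0\le H_1+H_2=1-b+2\ln b$, which excludes $\ln b=3/2$. Since $U'''(\delta)=6\delta-4\delta^3$ and $\delta^2=\ln b$, we get $\gamma\ne0$.

If $K\ge3$, every site feels a nonzero force from some other site. Otherwise there would be exactly three sites, with spacing $\delta$, and the outer ones would not be in equilibrium. Hence any small displacement of the sites can be compensated by a small change of one entry in each row of $k$. The analytic functions $U'$ and $U'''$ are linearly independent. So after a generic small displacement all $T_{\alpha1}$ are nonzero, and the vectors $(U'(p_1-p_\beta))_\beta$ and $(U'''(p_1-p_\beta))_\beta$ are independent. A further small change of the first row keeps the equilibrium and makes $\gamma\ne0$.

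In both cases (O2) preserves (M1) and (M4$^*$), and small changes of the diagonal give (M2) and (M3).
\end{proof}

\head{Lemma 2} \emph{Given a marginal state and $\eps>0$, there is $C$ with the following property. Let $Q(z)=Lz+Q_2(z)$ be a vector field on $\R^d$, with $L$ linear and $Q_2$ homogeneous quadratic, and let $\xi:\R^d\to\se(n)$ be linear. Let $\mathcal K\subset\{z_1>0\}$ be a compact subset of a ball $\mathcal B$, and let $r\ge1$ and $N\ge Cd^2$. Then the agents can be divided into clusters $C_1,\dots,C_K$ so that, for all small $\nu>0$, there are a balanced $W$ with $|w_{ij}-s_{\alpha\beta}|<\eps$ for $i\in C_\alpha$, $j\in C_\beta$, and a $C^r$ embedding of $\mathcal B$ in a slice, such that:}
\begin{enumerate}
\item[(i)] \emph{the image is locally invariant, and on it (\ref{skew}) reads $\dot z=\nu Q_\nu(z)$, $\dot g=\nu g\,\xi_\nu(z)$, where $(Q_\nu,\xi_\nu)\to(Q,\xi)$ in $C^r(\mathcal B)$ as $\nu\to0$;}
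\item[(ii)] \emph{the linearized shape flow contracts the quotient normal bundle of the image at a positive rate independent of $\nu$;}
\item[(iii)] \emph{the agents have distinct positions for $z\in\mathcal K$.}
\end{enumerate}
\emph{If $Q$ and $\xi$ depend smoothly on parameters, this holds on a neighborhood of any given parameter value, with $C^r$ convergence jointly in $z$ and the parameters.}

\begin{proof}
\emph{Step 1: clusters and labels.} Choose integers $N_\alpha$ with sum $N$ and $|N_\alpha-Nm_\alpha|\le1$. Multiply row $\alpha$ of $k$ by $Nm_\alpha/N_\alpha$. The solution of (\ref{mass}) becomes $N_\alpha/N$, and (M2) and (M3) are preserved. If $C$ is large, (M1) and (M4) persist by (O2), each $s_{\alpha\beta}$ changes by less than $\eps/2$, and $N_\alpha\ge\binom{d+2}2$. So we may assume $|C_\alpha|=Nm_\alpha$, and also $\sum m_\alpha p_\alpha=0$.

Put $\bp^i=p_\alpha$ for $i\in C_\alpha$, and write $\langle\cdot\rangle_\beta$ for the average over $j\in C_\beta$. We divide the right side of (\ref{model}) by $N$, which only rescales $\nu$. For weights $w_{ij}=(k_{\alpha\beta}+A_{ij})/m_\beta$ the vector field is then
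\begin{equation}\label{X}
X^i(x)=-\sum_\beta\big\langle(k_{\alpha\beta}+A_{ij})\nabla U(x^i-x^j)\big\rangle_\beta,\qquad i\in C_\alpha .
\end{equation}

Give each agent a label $\sigma_i\in\R^d$. In each cluster we require that the labels have mean zero and distinct first coordinates, and that no nonzero polynomial of degree at most two vanishes on all of them. Generic points, translated to mean zero, have these properties. After shrinking all coordinates but the first, we also have
\begin{equation}\label{sep}
(\sigma_i-\sigma_j)\cdot z\ne0\qquad\text{for }z\in\mathcal K\text{ and distinct }i,j\text{ in one cluster}.
\end{equation}
Choose vectors $\chi_j\in\R^d$ with $\langle\chi_j\rangle_\beta=0$ and $\langle\chi_j(\sigma_j\cdot z)\rangle_\beta=z$ for all $\beta$ and $z$. For any homogeneous quadratic map $P:\R^d\to\R^d$ we can likewise choose $\psi_j\in\R^d$, $j\in C_1$, with
\begin{equation}\label{psi}
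\langle\psi_j\rangle_1=0,\qquad\langle\psi_j(\sigma_j\cdot z)\rangle_1=z,\qquad\langle\psi_j(\sigma_j\cdot z)^2\rangle_1=P(z).
\end{equation}
These linear equations are solvable because the monomials of degree at most two are independent on the labels.

\emph{Step 2: the weights.} By (M4) there are vectors $B_{\alpha\beta}\in\R^d$ with $\sum_\alpha m_\alpha B_{\alpha\beta}=0$ and a linear map $q:\R^d\to\cR^\perp$ such that
\begin{equation}\label{drive}
(\cL q(z))_\alpha+\sum_\beta(B_{\alpha\beta}\cdot z)T_{\alpha\beta}h_\beta=\xi(z)(p_\alpha).
\end{equation}
Let $\theta,\lambda>0$. Put $\theta_1=1$ and $\theta_\beta=\theta$ for $\beta\ge2$. For $i\in C_\alpha$ and $j\in C_\beta$ define
\begin{equation}\label{A}
A_{ij}=\frac{B_{\alpha\beta}\cdot\chi_j}{\theta_\beta}+
\begin{cases}
-\kappa^{-1}\big(\lambda+\sigma_i\cdot(\lambda I+\nu L)\psi_j\big),&\alpha=\beta=1,\\
\theta\,\sigma_i\cdot\chi_j,&\alpha\ge2,\ \beta=1,\\
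0,&\beta\ge2 .
\end{cases}
\end{equation}
The constant $-\lambda/\kappa$ on $C_1\times C_1$ is a symmetric change of $W$. Every other term contributes zero to each row sum and each column sum of $W$. So $W$ is balanced. Those terms also have zero average over $j$ in each cluster, so $X(\bp)=0$ for all $\nu$.

The constants are chosen in the following order. First take $\theta$ so small that all $\theta\,\sigma_i\cdot\chi_j$ are small. Next multiply all $\sigma_i$ by a large number and divide all $\chi_j$ by it. This leaves $\sigma_i\cdot\chi_j$ unchanged and makes the first term of (\ref{A}) small. Then choose $P$ as in Step 4 below, and $\psi$ by (\ref{psi}). Finally take $\lambda$ small, and then $\nu$ small. In this way $|A_{ij}|/m_\beta<\eps/2$.

\emph{Step 3: linearization.} Write a displacement as $u^i=\bar u_\alpha+\hat u^i$, where $\bar u_\alpha$ is its mean over $C_\alpha$. The linearization of (\ref{X}) at $\bp$ is
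\begin{align}
\dot{\hat u}^i&=-(H_1+\lambda I)\hat u^i+\big\langle\big(\sigma_i\cdot(\lambda I+\nu L)\psi_j\big)\hat u^j\big\rangle_1,&&i\in C_1,\label{l1}\\
\dot{\hat u}^i&=-H_\alpha\hat u^i+\theta\,T_{\alpha1}\big\langle(\sigma_i\cdot\chi_j)\hat u^j\big\rangle_1,&&i\in C_\alpha,\ \alpha\ge2,\label{l2}\\
\dot{\bar u}_\alpha&=(\cL\bar u)_\alpha+\sum_\beta\theta_\beta^{-1}T_{\alpha\beta}\big\langle(B_{\alpha\beta}\cdot\chi_j)\hat u^j\big\rangle_\beta .\label{l3}
\end{align}
This system is block triangular, and $DY(0)$ is its quotient by the infinitesimal rigid motions.

Let $\nu=0$. The block (\ref{l1}) is $-H_1-\lambda(I-\Pi)$, where $(\Pi\hat u)^i=\langle(\sigma_i\cdot\psi_j)\hat u^j\rangle_1$. By (\ref{psi}), $\Pi$ is a projection onto the displacements that are linear in $\sigma_i$, and it commutes with $H_1$. So this block is diagonalizable, its kernel is $\{(\sigma_i\cdot z)e:z\in\R^d\}$, and its other eigenvalues are negative. The remaining blocks are stable by (M2) and (M1). Thus $DY(0)$ has the eigenvalue zero with multiplicity $d$, and its other eigenvalues have negative real part. Define
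\[
(Ez)^i=\theta_\alpha(\sigma_i\cdot z)h_\alpha+q_\alpha(z),\qquad i\in C_\alpha .
\]
Then $Ez\in\mathcal S$. Substituting in (\ref{l1})--(\ref{l3}) and using (\ref{drive}), we find $DX(\bp)Ez=\xi(z)\bp$. Hence, at $\nu=0$,
\begin{equation}\label{ker}
\ker DY(0)=E\R^d,\qquad D\eta(0)Ez=\xi(z).
\end{equation}

Define $\pi(u)=\langle\psi_j(e\cdot u^j)\rangle_1\in\R^d$. Then $\pi(Ez)=z$, and $\pi$ vanishes on vectors that are constant on $C_1$. Since $e^TH_1=0$, equation (\ref{l1}) gives, for all $\nu$,
\begin{equation}\label{left}
\pi(DX(\bp)u)=\nu L\pi(u).
\end{equation}

\emph{Step 4: the reduced equation.} Take a $C^{r+3}$ center manifold of $\dot u=Y(u)$, $\dot\nu=0$, with coordinates $z=\pi(u)$ and $\nu$. It contains the equilibria $u=0$. It is therefore a graph
\[
u=\Theta(z,\nu)=Ez+O(\|z\|^2+|\nu|\|z\|).
\]
By (\ref{split}), the equation on it is $\dot z=\pi(X(\bp+u))-\pi(\Omega(u)u)$. For every skew matrix $\Omega$ we have $\pi(\Omega Ez)=(e\cdot\Omega e)z=0$. So the last term is $O(\|z\|^3+|\nu|\|z\|^2)$.

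Because $D^3U(0)=0$, interactions inside $C_1$ contribute no terms quadratic in $u$. For $i\in C_1$, the quadratic part of $e\cdot X^i(\bp+Ez)$ is therefore
\[
-\frac12\sum_{\beta\ge2}\Big\langle\big(k_{1\beta}+\theta^{-1}B_{1\beta}\cdot\chi_j\big)\,D^3U(p_1-p_\beta)[e,\Delta_{ij},\Delta_{ij}]\Big\rangle_\beta,
\qquad\Delta_{ij}=(\sigma_i\cdot z)e+q_1(z)-(Ez)^j .
\]
Since $\langle\chi_j\rangle_\beta=0$, this equals $\gamma(\sigma_i\cdot z)^2+\ell(z)(\sigma_i\cdot z)$ plus a term independent of $i$. Here $\ell$ is a linear form that does not depend on $\psi$, $\lambda$ or $\nu$. By (\ref{psi}) and (\ref{left}),
\[
\dot z=\nu Lz+\gamma P(z)+\ell(z)z+O(\|z\|^3+|\nu|\|z\|^2).
\]
We choose $P(z)=\gamma^{-1}(Q_2(z)-\ell(z)z)$.

Now embed $\mathcal B$ by $z\mapsto\Theta(\nu z,\nu)=\nu Ez+O(\nu^2)$. Taylor's formula and (\ref{ker}) give (i). At $(z,\nu)=(0,0)$, the linearized flow for some fixed time has norm less than $1/2$ on the quotient by the tangent space of the center manifold. By continuity this remains true nearby, which gives (ii). Agents in different clusters are near different sites. For $i\ne j$ in $C_\alpha$, the positions differ by $\nu\theta_\alpha((\sigma_i-\sigma_j)\cdot z)h_\alpha+O(\nu^2)$. So (\ref{sep}) and (M3) give (iii).

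If there are parameters, choose $B$, $q$ and $\psi$ by fixed linear right inverses, so that they vary smoothly. The same labels, $\theta$ and $\lambda$ serve for all nearby parameter values, and (\ref{ker}) holds for each of them. Including the parameters in the center manifold proves the last assertion.
\end{proof}

The next lemma combines the classical use of monomials as new variables \cite{Ke} with damping.

\head{Lemma 3} \emph{Given a motion law $(Z,F,\xi)$, $r\ge1$ and $\eps>0$, there are a vector field $Q$ of degree at most two on some $\R^d$ with $Q(0)=0$, a linear map $\xi':\R^d\to\se(n)$, and a $C^{r+1}$ embedding of $Z$ in $\{z_1=1\}$ such that the image is $(r+1)$-attracting for $Q$, and the pullback of $(Q,\xi')$ is within $\eps$ of $(F,\xi)$ in $C^r$.}

\begin{proof}
Embed $Z$ in a Euclidean space, and let $\mathrm{pr}$ be the nearest-point projection on a tubular neighborhood. For large $\Lambda_0$, the manifold $Z$ is $(r+1)$-attracting for $F(\mathrm{pr}\,y)-\Lambda_0(y-\mathrm{pr}\,y)$. Approximate this field and $\xi\circ\mathrm{pr}$ in $C^{r+1}$ by polynomial maps $F_1$ and $\xi_1$, of degree at most $D$ for some $D\geq1$. By persistence, $F_1$ has an $(r+1)$-attracting manifold $Z_1$ near $Z$. If the approximation is good enough, the pullback of $(F_1,\xi_1)$ from $Z_1$ is within $\eps$ of $(F,\xi)$ in $C^r$.

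Introduce a coordinate $z_{\mathbf a}$ for every multi-index with $|\mathbf a|\le D$, and let $\iota(y)=(y^{\mathbf a})_{\mathbf a}$. The derivative of $y^{\mathbf a}$ along $F_1$ has degree at most $2D$. It therefore equals $P_{\mathbf a}(\iota(y))$ for a quadratic form $P_{\mathbf a}$. For $|\mathbf a|\ge2$ fix a splitting $\mathbf a=\mathbf a'+\mathbf a''$ into nonzero multi-indices. Define
\[
Q_{\mathbf a}(z)=P_{\mathbf a}(z)-\Lambda\cdot
\begin{cases}
z_{\mathbf 0}(z_{\mathbf 0}-1),&\mathbf a=\mathbf 0,\\
0,&|\mathbf a|=1,\\
z_{\mathbf a}-z_{\mathbf a'}z_{\mathbf a''},&|\mathbf a|\ge2 .
\end{cases}
\]
The image of $\iota$ is invariant and carries exactly the flow of $F_1$. Put $y=(z_{\mathbf a})_{|\mathbf a|=1}$, and use $z_{\mathbf a}-y^{\mathbf a}$, $|\mathbf a|\ne1$, as normal coordinates. Along $\iota(Z_1)$ their linearized equation has the matrix $-\Lambda(I-\mathcal N(y))+O(1)$. Here $\mathcal N$ is bounded, independent of $\Lambda$ and strictly triangular with respect to degree. After a fixed rescaling of these coordinates, $\|\mathcal N\|\le1/2$. They then contract at a rate of at least $\Lambda/2-O(1)$. So $\iota(Z_1)$ is $(r+1)$-attracting for large $\Lambda$.

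Finally $\xi_1=\xi'\circ\iota$ for a linear map $\xi'$. We list $z_{\mathbf 0}$ as the first coordinate.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Apply Lemmas 1 and 3 with $\eps/2$. Then apply Lemma 2 to $(Q,\xi')$, with $\eps/2$ and $r+1$, taking for $\mathcal K$ a compact neighborhood of the embedded copy of $Z$. For $N\ge Cd^2$ we obtain balanced $\eps$-isotropic matrices.

For small $\nu$, persistence gives an $(r+1)$-attracting manifold of $Q_\nu$ in $\mathcal K$. On it $(Q_\nu,\xi'_\nu)$ is within $\eps$ of $(F,\xi)$ in $C^r$. Together with (iii), this gives (a) and (b) of Definition 1.

Inside the image of $\mathcal B$ all rates of the linearized flow are $O(\nu)$, while the rate in (ii) is independent of $\nu$. The linearized flow is block triangular with respect to the tangent spaces of these two manifolds. So, for small $\nu$, our manifold is $(r+1)$-attracting in the whole slice. Each nearby shape trajectory thus converges exponentially to a trajectory on it. Let $R$ and $\widetilde R$ be the corresponding rotations. By (\ref{skew}), $R\widetilde R^T$ has an exponentially small derivative. After a fixed rotation of the second solution, $R-\widetilde R$ decays exponentially. Then so does the derivative of the difference of the centers. A fixed translation gives (c).
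\end{proof}

\head{Remark 2} By persistence, all matrices near the constructed one also realize the law. Taking for $F$ an Anosov flow, which is structurally stable, we obtain chaotic shape attractors for a relatively open set of balanced $\eps$-isotropic matrices.

\head{Remark 3} The attraction is local, and the swarm may have other attractors. The changes of shape are small, although the frame travels at full scale. For a quadratic system in $d$ variables, Lemma 2 needs only $Cd^2$ agents, whatever its coefficients and however accurately it is reproduced. We give no estimate for $C$ or $\nu$.

\section{Extensions}

The Gaussian form of the repulsion was needed only in Lemma 1. The proof of Lemma 2 uses only that $U$ is smooth and radial with $D^2U(0)=-\kappa I$, $\kappa>0$. We now allow a general smooth law.

\head{Assumption 1} $f(y)=-\phi(\|y\|^2)y$, where $\phi$ is smooth on $[0,\infty)$, $\phi(0)<0$, and $\phi(\delta^2)=0<\phi'(\delta^2)$ for some $\delta>0$.

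\head{Theorem 2} \emph{Let $n\ge2$ and let $f$ satisfy Assumption 1. For every motion law, $r\ge1$ and $\eps>0$, and for all sufficiently large $N$, the law is realized within $\eps$ in $C^r$ by a balanced matrix with $w_{ij}>0$ and $|w_{ij}/w_{ji}-1|<\eps$ for all $i\ne j$.}

\begin{proof}
Write $f=-\nabla U$, $\kappa=-\phi(0)$ and $\omega=2\phi'(\delta^2)$. By the proof of Theorem 1, it suffices to find a marginal state with $s$ symmetric. Let $p_1,\dots,p_{n+1}$ be a regular simplex of side $\delta$, and let $k$ be symmetric. Then $m$ is uniform, all forces vanish, and $T_{\alpha\beta}=\omega(p_\alpha-p_\beta)(p_\alpha-p_\beta)^T$ for $\alpha\ne\beta$. So (M1) holds, as in Step 2 of Lemma 1.

The $n$ edges $y_\alpha$ leaving one vertex have the Gram matrix $\frac{\delta^2}2(I+\mathbf 1\mathbf 1^T)$. Hence every vector $h$ satisfies
\begin{equation}\label{gram}
h=\frac2{\delta^2}\sum_\alpha(t_\alpha-\bar t\,)y_\alpha,\qquad\text{where }t_\alpha=y_\alpha\cdot h,\quad\bar t=\frac1{n+1}\sum_\alpha t_\alpha .
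\end{equation}

First take $y_\alpha=p_\alpha-p_1$, and choose the $k_{1\alpha}$, $\alpha\ge2$, distinct. By (\ref{gram}), an eigenvector of the positive definite matrix $\sum_{\alpha\ge2}k_{1\alpha}y_\alpha y_\alpha^T$ is characterized by
\begin{equation}\label{eig}
k_{1\alpha}t_\alpha=\lambda(t_\alpha-\bar t\,)\quad\text{for all }\alpha\ge2,\text{ with some }\lambda>0 .
\end{equation}
If one $t_\alpha$ vanished, then $\bar t=0$. Since the $k_{1\alpha}$ are distinct, at most one $t_\alpha$ could then be nonzero, and so all would vanish. Hence every eigenvector has all $t_\alpha\ne0$, and all eigenvalues are simple.

Let $e$ be a unit eigenvector for the least eigenvalue. Solving (\ref{eig}) for the $k_{1\alpha}$ shows that all nearby unit vectors arise in this way from nearby weights. We have $\partial_e^3U(y)=6\phi'(\|y\|^2)(y\cdot e)+4\phi''(\|y\|^2)(y\cdot e)^3$. By (\ref{eig}), $\gamma$ is a nonzero multiple of the cubic form
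\[
6\phi'(\delta^2)\,\bar t\,\|e\|^2+4\phi''(\delta^2)\sum_\alpha t_\alpha^2(t_\alpha-\bar t\,).
\]
At $t=(1,0,\dots,0)$ and $t=(1,\dots,1)$, the quantities $\|e\|^2$ and $\sum t_\alpha^2(t_\alpha-\bar t\,)$ agree, while $\bar t$ differs because $n\geq2$. So this form is not identically zero, and we can arrange $\gamma\ne0$. By (O1), choose $k_{11}>0$ so that $H_1\ge0$ has kernel $\R e$. Take $k_{\beta\beta}=k_0$ small for $\beta\ge2$. Then (M2) holds. So does (M3), since $T_{\beta1}e$ is a nonzero multiple of $p_1-p_\beta$.

It remains to check (M4). Fix $\beta\ge2$, and now let $y_\alpha=p_\alpha-p_\beta$ for $\alpha\ne\beta$. Up to a nonzero factor, $h_\beta$ equals $h=H_\beta^{-1}y_1$. Write $h=\sum c_\alpha y_\alpha$ and $t_\alpha=y_\alpha\cdot h$. Then $\omega k_{\beta\alpha}t_\alpha-\kappa k_0c_\alpha$ equals $1$ for $\alpha=1$ and $0$ otherwise. Let $k_0\to0$. By (\ref{gram}), $t_1$ and $c_1$ have positive limits, and the other $c_\alpha$ have negative limits. So $c_\alpha t_\alpha>0$ for all $\alpha\ne\beta$ when $k_0$ is small.

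Suppose that (\ref{dual}) holds, and let $\tau$ be the common value for this $\beta$ and $h$. Since $\zeta(p_\alpha)\cdot y_\alpha=\zeta(p_\beta)\cdot y_\alpha$,
\[
\omega t_\alpha\,\zeta(p_\beta)\cdot y_\alpha=\tau\quad(\alpha\ne\beta),\qquad
\tau=-\kappa\,\zeta(p_\beta)\cdot h=-\frac{\kappa\tau}\omega\sum_\alpha\frac{c_\alpha}{t_\alpha}.
\]
Hence $\tau=0$ and $\zeta(p_\beta)=0$. Thus $\zeta$ vanishes on the hyperplane through $p_2,\dots,p_{n+1}$. A skew matrix of rank at most one is zero, so $\zeta=0$. By (O3), (M4) holds.
\end{proof}

\section{Motion of the Swarm Center}

We return to the function (\ref{f}). The spirals in \cite{PKU} were observed over finite times. The next theorem shows that a balanced swarm can spiral outward forever. We identify $\R^2$ with $\mathbb C$.

\head{Theorem 3} \emph{Let $n=2$, $\eps\in(0,1)$ and $\rho\in\R\setminus\{0\}$. For all sufficiently large $N$ there are a balanced $\eps$-isotropic matrix and a nonempty open set of initial states from which the swarm (\ref{model}), (\ref{f}) has no collisions, its shape converges, and}
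\[
\overline x(t)=(C_0+o(1))\,t\,e^{\mathrm i\rho\ln t}\qquad(t\to\infty).
\]
\emph{The constant $C_0\in\mathbb C\setminus\{0\}$ depends on the initial state.}

\begin{proof}
Apply Lemmas 1 and 2 with $d=2$, $r=4$, $\mathcal K$ a neighborhood of $(1,0)$, and parameters $(\rho_1,\rho_2,\rho_3)$ near $(0,0,\rho)$. Take
\[
Q(z)=\big(z_1(1-z_1),\ \rho_1z_1-z_2^2\big),
\]
and let $\xi(z)$ have linear velocity $v=(z_1,0)$ and angular velocity $\omega=\rho_2z_1+\rho_3z_2$.

The four equations $Q=0$, $\det DQ=0$, $\omega=0$ in the unknowns $(z_1,z_2,\rho_1,\rho_2)$ have the solution $(1,0,0,0)$. Their differentials there are $-dz_1$, $d\rho_1$, $2\,dz_2$ and $d\rho_2+\rho_3\,dz_2$, which are independent. So for small $\nu$ the same equations for $(Q_\nu,\omega_\nu)$ have a nearby solution $(z^*,\rho_1,\rho_2)$, which is continuous in $\rho_3$.

This gives an equilibrium shape without collisions. It has a simple zero eigenvalue, and by (ii) its other eigenvalues have negative real part. On its one-dimensional center manifold use the coordinate $y=z_2-z_2^*$ and the time $\tau=\nu t$. Then
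\[
\frac{dy}{d\tau}=-a_\nu y^2+O(y^3),\qquad\omega_\nu=b_\nu y+O(y^2),\qquad v_\nu=v^*+O(y).
\]
Here $v^*\ne0$, the coefficients are continuous in $\rho_3$, and $a_\nu\to1$, $b_\nu\to\rho_3$ uniformly as $\nu\to0$. By the intermediate value theorem we can choose $\rho_3$ with $b_\nu/a_\nu=\rho$.

The equilibrium is a saddle-node. All nearby shapes on one side of its strong stable manifold stay near it and converge exponentially to center solutions with $y>0$. For these solutions $y=1/(a_\nu\tau)+O(\tau^{-2}\ln\tau)$. The angle of the frame is therefore $\rho\ln t+\text{const}+o(1)$. Hence $\dot{\overline x}=(C'+o(1))t^{\mathrm i\rho}$ with $C'\ne0$. Integration gives the claim, with $C_0=C'/(1+\mathrm i\rho)$.
\end{proof}

In the last theorem the matrix is chosen before the path.

\head{Theorem 4} \emph{Let $n\ge1$ and $\eps\in(0,1)$. For all sufficiently large $N$ there is a balanced $\eps$-isotropic matrix with the following property. For every continuous curve $\Gamma:[0,\infty)\to\R^n$ there are a solution of (\ref{model}), (\ref{f}) without collisions and an increasing homeomorphism $\tau$ of $[0,\infty)$ such that}
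\[
\|\overline x(t)-\Gamma(\tau(t))\|<\eps\qquad\text{\emph{for all} }t\ge0 .
\]

\begin{proof}
Let $h=\eps/(\sqrt n+5)$, and let $e_1,\dots,e_{2n}$ be the coordinate vectors and their negatives. Take a smooth diffeomorphism of the two-sphere $\Sigma$ with a horseshoe on $2n$ symbols. Let $D_1,\dots,D_{2n}$ be disjoint compact neighborhoods of its pieces. By the stability of horseshoes \cite{KH}, every $C^1$-close map has points $y(\omega)\in D_{\omega_0}$, indexed by $\omega\in\{1,\dots,2n\}^{\mathbb Z}$, on which it acts as the shift. If two sequences agree at the indices $|i|<l$, their points are within $C\vartheta^l$. The constants $C$ and $\vartheta<1$ are uniform.

Let $(Z,F)$ be the suspension flow of this diffeomorphism. Let $\xi$ have no rotation part and have linear velocity $h\,\beta\,v_0$. Here $\beta\ge0$ is a bump function of the suspension coordinate with integral $1$, and $v_0:\Sigma\to\R^n$ is smooth and equals $e_j$ on $D_j$. Realize this law in $C^1$ by Theorem 1. One lap starting at $y\in\Sigma$ multiplies the frame on the right by an element of $SE(n)$. As a function of $y$, this element is within $\eps'$ in $C^1$ of the translation by $hv_0(y)$, where $\eps'$ can be made as small as we wish. During a lap from $D_j$ the center travels at most $h+O(\eps')$.

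Start all solutions with $R=I$ and $\overline x=\Gamma(0)$. Suppose that $\omega$ and $\omega'$ agree at all indices less than $l$. For $0\le i<l$, their $i$th laps start in the same $D_j$, so the two group elements differ by $O(\eps'\vartheta^{l-i})$. Rotations preserve norms. Summing a geometric series, we see that the rotations after $i\le l$ laps differ by $O(\eps'\vartheta^{l-i})$. Summing again, we find that
\begin{equation}\label{future}
\text{the two frames after }l\text{ laps differ by }O(\eps'),\text{ uniformly in }l .
\end{equation}

Choose $0=t_0<t_1<\cdots\to\infty$ so that $\Gamma([t_l,t_{l+1}])$ has diameter at most $h/(4\sqrt n)$. We select the symbols one at a time. Given $\omega_0,\dots,\omega_{l-1}$, set all other symbols equal to $1$, and let $(R_l,\overline x_l)$ be the frame after $l$ laps. Put $d_l=\|\overline x_l-\Gamma(t_l)\|$. Choose $\omega_l=j$ with
\[
R_le_j\cdot(\overline x_l-\Gamma(t_l))\le-d_l/\sqrt n .
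\]
By (\ref{future}), $\overline x_{l+1}=\overline x_l+hR_le_j+O(\eps')$. Fix $\eps'$, independently of $\Gamma$, so that all the errors $O(\eps')$ above are at most $h/(4\sqrt n)$. Then
\[
d_{l+1}\le\big(d_l^2-2hd_l/\sqrt n+h^2\big)^{1/2}+\frac h{2\sqrt n}.
\]
If $d_l\ge h\sqrt n$, the square root is at most $d_l-h/(2\sqrt n)$, so $d_{l+1}\le d_l$. Otherwise $d_{l+1}\le h(\sqrt n+2)$. Since $d_0=0$, we have $d_l\le h(\sqrt n+2)$ for all $l$.

Now take the solution given by the whole sequence $\omega$. By (\ref{future}), during lap $l$ its center stays within $h(\sqrt n+4)<\eps$ of every point of $\Gamma([t_l,t_{l+1}])$. Let $\tau$ map the time interval of this lap linearly onto $[t_l,t_{l+1}]$.
\end{proof}

\head{Remark 4} The weights in Theorem 3 are tuned to a saddle-node. Some degeneracy is needed: if a planar shape converges exponentially, then (\ref{skew}) shows that the center approaches rest or uniform motion on a line or a circle. We do not claim that the randomly generated examples of \cite{PKU} spiral forever. In Theorem 4 the initial state encodes the curve, and the tracking is not claimed to be stable under changes of that state.

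\section{Conclusions}

The balance condition keeps a swarm together, but it leaves the motion of a large swarm essentially free. With the Gazi--Passino function fixed, weights arbitrarily close to the isotropic ones approximately reproduce any smooth law for the shape, rotation and translation of the group, on a slow time scale and with local attraction. The possible motions include chaos, unending spirals and the tracing of arbitrary curves. It remains open how many agents a given motion requires, and whether the prescribed motions can be made to attract almost every initial state.

\end{document}
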